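# HyPST: A Proximal Sparse Tree Algorithm and Sharp Limits of Pruning in Motion Planning for Hybrid Dynamical Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how sparse a search tree can be when a hybrid system with Lipschitz data is explored by forward propagation. Consider a motion plan with $N$ edges and clearance $\delta$ in a bounded region of $\mathbb R^n$, with cost tolerance $\delta$ and bounded sensitivity to its initial state. We show that the HySST algorithm succeeds with radii of order $\delta/N$, and that a pruning radius of this order is necessary in the worst case. Hence its near-optimality guarantee, which asks only for radii of order $\delta$, is false as stated. For measurable inputs over bounded hybrid time the threshold is of order $\delta^2$, already for planar continuous-time systems. We then propose HyPST, in which each witness retains the vertex that minimizes cost plus a multiple of squared distance. Up to logarithmic factors, HyPST needs $(\sqrt N/\delta)^n$ active vertices, where HySST may keep $(N/\delta)^n$. For $N$ up to order $\delta^{-n}$, this count is optimal, up to logarithmic factors, among planners that sample inputs uniformly and prune by fixed functions of state and cost. The lower bound uses systems that evolve by jumps.

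## I. Introduction

A sampling-based planner that has only a simulator explores the state space by applying random inputs to states it has already reached [1]. Unlike RRT* [2], it cannot connect two prescribed states, so it cannot rewire its tree. Asymptotic optimality is still possible if the tree grows without bound [3]. The stable sparse RRT (SST) [4] instead maintains a finite set of witnesses and keeps active only the cheapest vertex near each. Wang and Sanfelice extended it to hybrid systems as HySST [5], building on their framework in [6]. Their main theorem asserts near-optimality whenever the selection radius $\delta_{BN}$ and the pruning radius $\delta_s$ satisfy
$$\delta_{BN}+2\delta_s<\delta, \tag{1}$$
where $\delta$ is the clearance of the plan. If this were so, about $\delta^{-n}$ active vertices would suffice, however many edges the plan has.

Every pruning step replaces a vertex by a different one, and existing analyses treat the resulting error in one of two ways. The first assumes that the system can correct it. This is the role of dynamic clearance in [4] and in the repaired proof [7], and of flatness with spare input authority in [8]. The second adds up the errors along the edges, which calls for cells whose size is inversely proportional to the number of edges [9], [10]. The cost bound in [11] also grows with the number of segments of the plan. These works leave open whether the accumulation really occurs, and whether another pruning rule can reduce it.

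We answer both questions. For fixed sensitivity constants and cost tolerance $\delta$, the results are as follows.

1. **A better pruning rule.** HyPST finds a near-optimal plan with $\tilde O((\sqrt N/\delta)^n)$ witnesses, in polynomially many iterations (Theorem 1). No controllability or differentiability is assumed. For measurable inputs over bounded hybrid time, the count is $\tilde O(\delta^{-3n/2})$ (Corollary 1).
2. **The threshold of HySST.** In the worst case, the right side of (1) has to be of order $\delta/N$, and of order $\delta^2$ for measurable inputs over bounded hybrid time. Above these thresholds there are problems on which, with high probability, HySST never finds any plan (Theorem 2). The second example has no jumps, so it also applies to SST.
3. **A matching lower bound.** For $N$ up to order $\delta^{-n}$, every planner that samples inputs uniformly and prunes by fixed scores of state and cost needs $(\sqrt N/\delta)^n$ witnesses, up to a logarithmic factor. Scores that depend on the whole path can save at most a further factor $N^{3/2}$ (Theorem 3).

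The second-order accuracy of quadratic test functions is a known idea. It underlies Dudley's approximation of convex bodies [12] and the max-plus approximation and pruning of value functions [13], [14]. Hyperbolic cosine potentials come from vector balancing [15]. Here these tools are used to prune exact trajectories under constraints, where the value function may be discontinuous.

Section II fixes notation, and Section III states the problem and two examples. Section IV describes the algorithms. Section V analyzes HyPST, and Section VI establishes the limits of pruning.

## II. Notation and Preliminaries

### A. Notation

We write $|\cdot|$ for the Euclidean norm and for cardinality, $\mathbb B$ for the closed unit ball, and $\mu$ for Lebesgue measure. Constants in $O_n(\cdot)$ depend only on $n$, and $\tilde O$ hides powers of logarithms.

### B. Preliminaries

Following [16], a hybrid system with state $x\in\mathbb R^n$ and input $u\in\mathbb R^m$ is
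$$\mathcal H:\quad \dot x=f(x,u),\ \ (x,u)\in C,\qquad\quad x^+=g(x,u),\ \ (x,u)\in D .$$
We take $C$ and $D$ compact. Their projections onto the state space are $C',D'$, and those onto the input space are $U_C,U_D$.

A compact solution pair $\psi=(\phi,u)$ is defined on $\bigcup_{j=0}^J[t_j,t_{j+1}]\times\{j\}$, where $0=t_0\le\dots\le t_{J+1}=T$. On each interval, $u$ is measurable and $\phi$ is absolutely continuous, with $(\phi,u)\in C$ in the interior and $\dot\phi=f(\phi,u)$ almost everywhere. At each jump, $(\phi,u)\in D$ and the next state is $g(\phi,u)$. The cost $c(\psi)$ is the integral of a flow cost $L_C(\phi,u)\ge0$ plus the sum of a jump cost $L_D(\phi,u)\ge0$ over the jumps.

**Definition 1 (Edge).** A *flow edge* applies a constant input for a duration in $(0,T_m]$, where $T_m$ is fixed. A *jump edge* is a single jump. An edge is *admissible* if it is a solution pair whose states avoid the unsafe set $X_u\subset\mathbb R^n$.

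## III. Problem Statement

A *motion plan* is a compact solution pair that starts at a given state $x_0$, avoids $X_u$, and ends in a given set $X_f$.

**Definition 2 (Clearance).** A motion plan has *clearance* $\delta>0$ if

1. $(\phi+\delta\mathbb B)\times(u+\delta\mathbb B)$ is contained in $C$ in the interior of each flow interval, and in $D$ at each jump;
2. $\phi+\delta\mathbb B$ never meets $X_u$, and $\phi(T,J)+\delta\mathbb B\subset X_f$.

As in [5], [6], item 1 can be arranged by passing to the *$\delta$-inflation* of the system, which adds $\delta\mathbb B\times\delta\mathbb B$ to $C$ and $D$. Throughout, $\mathcal H$ is the system handed to the planner, inflated or not, and the returned plans are solutions of that system.

**Problem 1 (Sparse near-optimal planning).** Given a tolerance $\eta>0$, and given that an unknown plan $\psi^*$ with clearance $\delta$ exists, find a plan of cost at most $c(\psi^*)+\eta$ while keeping as few vertices active as possible.

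The following examples provide the hard instances.

**Example 1 (Stepping stones).** Let
$$1\le N\le (16\delta)^{-n}/5 . \tag{2}$$
Divide $[0,1]^n$ into $\lfloor 1/(8\delta)\rfloor^n$ equal cubes, and let $Z$ be the set of their centers. Then $\delta<1/16$, distinct centers are at least $8\delta$ apart, and $|Z|\ge(16\delta)^{-n}\ge 5N$. Choose distinct centers $z_0,\dots,z_N$ and points $y_i\in z_i+2\delta\mathbb B$. *Stone* $i$ is the ball $y_i+\delta\mathbb B$. Set $x_0=y_0$, let $X_f$ be stone $N$, and let $C$ and $X_u$ be empty.

On stone $i-1$, a finite set of hops is available, called *menu* $i$. A hop is a 1-Lipschitz map with a constant cost in $(0,4]$. It sends the stone into $z+3\delta\mathbb B$, where the center $z$ is either $z_i$ or belongs to no stone.

To obtain a hybrid system, give each hop its own interval of scalar inputs, of length $2\delta$, with the intervals at mutual distance at least $4\sqrt n$. Let $D$ be the union of the products of each stone with the intervals of its hops, and let $g$ and $L_D$ act there as the hop does. This set $D$ is the $\delta$-inflation of a finite set. Every plan has exactly $N$ jumps, and a plan through $y_0,\dots,y_N$ has clearance $\delta$.

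**Example 2 (Resonant vehicle).** Let $0<\theta\le1/32$, $C=[-2,2]^2\times[-1,1]^6$, and
$$f(x,u)=\frac{\big(1,\ b(u)\sin(x_1/\theta)\big)}{1+10\,b(u)},\qquad b(u)=\max\{0,\theta-|u|\}.$$
Let $D$ and $X_u$ be empty and $T_m=2$. The vehicle starts at the origin, the cost is time, and $X_f=\{x_1\ge1,\ x_2\ge\theta/5\}$.

Apply $u=0$ where the sine is positive, and a fixed input of norm $1/2$ elsewhere, until $x_1=3/2$. Each full period raises $x_2$ by $2\theta^2$, so at the end $x_2\ge 3\theta/(2\pi)-2\theta^2\ge2\theta/5$. This plan has clearance $\theta/5$ and duration less than $2$.

## IV. HyPST: A Proximal Sparse Tree Algorithm for Hybrid Systems

### A. Overview

All planners below grow a tree from a root at $x_0$, which is always active. Each vertex stores a state and the cost of its path from the root.

An iteration selects a vertex and draws an edge from it. The edge is a flow if the state is in $C'\setminus D'$, a jump if it is in $D'\setminus C'$, and either with equal probability if it is in $C'\cap D'$. At other states no edge is drawn. The input is uniform on $U_C$ or $U_D$, and the duration of a flow is uniform on $(0,T_m]$. The endpoint of an admissible edge is a *candidate*, and a pruning rule decides whether it becomes a vertex. A plan is *found* when a vertex is inserted in $X_f$.

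**HySST [5].** The algorithm chooses $C'$ or $D'$ with fixed positive probabilities, ignoring an empty set, and draws $x_{rand}$ uniformly from it. It selects the cheapest active vertex within $\delta_{BN}>0$ of $x_{rand}$, among those in a prescribed superset of the chosen set. If there is none, it selects the nearest active vertex.

The root is the first witness. A candidate farther than $\delta_s$ from all witnesses becomes a new witness and its own representative. Any other candidate replaces the representative of its nearest witness if it is strictly cheaper, and is discarded otherwise. The active vertices are the representatives. For $D=\emptyset$, this is SST.

**Definition 3 (Score planner).** A *score planner with $M$ witnesses* has $M$ functions $\sigma_w$, called scores, which are fixed in advance. Each maps finite sequences of state–cost pairs to $\mathbb R\cup\{\infty\}$ and is evaluated on the vertices of a candidate's path. Witness $w$ is represented by the first candidate that attained its lowest finite score so far. A candidate is inserted exactly when it becomes the representative of some witness. The active vertices are the root and the representatives. The selection rule is arbitrary. A *state–cost score* depends only on the last pair $(x,c)$.

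For instance, keeping the cheapest vertex in each cell of a grid corresponds to the score equal to $c$ on the cell and $\infty$ elsewhere. Such a score accepts a displacement across the whole cell in exchange for an arbitrarily small saving. HyPST puts a price on the displacement.

### B. HyPST Algorithm

The parameters are the tolerance $\eta$, a bound $N$ on the number of edges, a bound $\bar c$ on the cost, a resolution $R>0$, and a bounded region $X\subset\mathbb R^n$. Define
$$\lambda=\ln\big(4(1+\bar c/\eta)\big),\qquad r=\frac{R}{8\lambda},\qquad \rho=\frac{r}{32\sqrt N}. \tag{3}$$
Let $S$ be a finite grid that has a point within $\rho$ of every point of $X+r\mathbb B$. A witness is a pair $w=(s,K)$ with $s\in S$ and $K=2^j\cdot4\eta/r^2$ for an integer $0\le j\le2\lambda$. Its score is
$$\sigma_w(x,c)=\begin{cases}c+K|x-s|^2&\text{if }|x-s|\le r,\\ \infty&\text{otherwise.}\end{cases}$$

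**Algorithm 1 (HyPST).** Start from the root, with no witness represented and all stored scores equal to $\infty$. Repeat:

1. Select an active vertex uniformly at random and draw an edge from it.
2. If no admissible edge results, end the iteration. Otherwise, let $(x,c)$ be the candidate.
3. Find all witnesses $w$ whose stored score exceeds $\sigma_w(x,c)$. If there are any, insert the candidate, make it their representative, and update their stored scores.
4. Delete inactive leaves until none remain.

If $X$ is a unit cube and $R\le1$, the number of witnesses is
$$M=O_n\big(\lambda^{n+1}(\sqrt N/R)^n\big). \tag{4}$$

**Remark 1.** As in HySST, inactive ancestors of active vertices stay in the tree, and (4) does not count them. Step 3 inspects $O_n(\lambda N^{n/2})$ witnesses, so an iteration of HyPST involves more comparisons than one of HySST. Both algorithms simulate at most one edge per iteration.

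## V. Near-optimality Analysis

**Assumption 1.** There are constants $L,K_g\ge1$ and $K_D\ge0$ such that the following hold.

1. On $C$, each of $f$ and $L_C$ is bounded in norm by $L$ and changes by at most $L|x-x'|+L|u-u'|$ between $(x,u)$ and $(x',u')$.
2. On $D$, the map $g$ changes by at most $K_g|x-x'|+L|u-u'|$, and $L_D$ by at most $K_D|x-x'|+L|u-u'|$.

For a plan ending at hybrid time $(T,J)$, the sensitivities of its state and cost to the initial state are bounded by
$$\Lambda=e^{LT}K_g^J,\qquad \Gamma=\Lambda\,(LT+K_DJ).$$
We call $R>0$ a *resolution* for a plan with clearance $\delta$ and for tolerance $\eta$ if
$$\Lambda R\le\delta,\qquad (1+\Gamma)R\le\eta. \tag{5}$$
Example 1 has $L=K_g=\Lambda=1$ and $K_D=\Gamma=0$, so $R=\delta$ is a resolution for $\eta=\delta$. Example 2 satisfies Assumption 1 with $L=11$ for every $\theta$.

**Assumption 2.** There is a plan $\psi^*$ with clearance $\delta$ and resolution $R$ that consists of $N_*\le N$ edges.

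Let $y_0,\dots,y_{N_*}$ be the endpoints of these edges, $\ell_i$ the cost of edge $i$, and $c_i^*=\ell_1+\dots+\ell_i$. For a flow edge of duration $\tau_i$, set $\kappa_i=e^{L\tau_i}$ and $\gamma_i=L\tau_i\kappa_i$. For a jump edge, set $\kappa_i=K_g$ and $\gamma_i=K_D$. With $\Lambda_i=\kappa_1\cdots\kappa_i$,
$$1=\Lambda_0\le\Lambda_i\le\Lambda,\qquad \sum_i\gamma_i\Lambda_{i-1}\le\Gamma .$$
Finally, put $A=L+(1+LT_m)e^{LT_m}$ and
$$q(\omega)=\frac{\mu\big((\omega/A)\mathbb B\big)\,\min\{1,\omega/(AT_m)\}}{2\max\{\mu(U_C),\mu(U_D)\}},$$
where the ball lies in $\mathbb R^m$. For small $\omega$, this is a constant times $\omega^{m+1}$.

The first lemma describes one propagation. It does not claim that an existing error can be reduced.

**Lemma 1.** Suppose Assumptions 1 and 2 hold. Let $d=|x-y_{i-1}|$ and $\omega>0$ satisfy $\kappa_id+\omega<\delta$. With probability at least $q(\omega)$, an edge drawn from $x$ is admissible, and its endpoint $x^+$ and cost $\ell$ satisfy
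$$|x^+-y_i|\le\kappa_id+\omega,\qquad \ell\le\ell_i+\gamma_id+\omega .$$

*Proof.* Put $\omega'=\omega/A$. By clearance, the regime of edge $i$ is available at $x$, and the $\omega'$-ball around its input lies in $U_C$ or $U_D$. So with probability at least $q(\omega)$, the drawn edge has that regime, and its input and duration are within $\omega'$ of those of edge $i$. For a jump, the claims now follow from Assumption 1 and clearance.

For a flow, Grönwall's inequality bounds the distance between the two trajectories at a common time $t$ by $(d+\omega')e^{Lt}-\omega'$, as long as the new one stays in $C$. The difference in durations adds at most $L\omega'$. The total is at most $\kappa_id+\omega<\delta$, so the new trajectory does stay in $C$ and avoids $X_u$. Its cost exceeds $\ell_i$ by at most $L\tau_i\kappa_i(d+\omega')+L\omega'\le\gamma_id+\omega$. ∎

The next lemma is the key step. When measured by a suitable potential, the loss from pruning is quadratic in the grid spacing $\rho$, although the vertex itself may move by as much as $2r$.

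**Lemma 2.** Let $P(x)=a\cosh(|x-y|/r')$, where $a>0$, $y\in\mathbb R^n$ and $r'\ge r$. Let $(x,c)$ satisfy $x\in X$ and $\eta/2\le P(x)\le\bar c+\eta$. Then there is a witness $w$ with $\sigma_w(x,c)<\infty$ such that $\sigma_w(x',c')\le\sigma_w(x,c)$ implies
$$c'+\Big(1-\frac1{4N}\Big)P(x')\le c+P(x).$$

*Proof.* The function $P$ is smooth. Since $\sinh t\le\cosh t$ and $\sinh t\le t\cosh t$ for $t\ge0$,
$$|\nabla P|\le P/r,\qquad \nabla^2P\preceq (P/r^2)I .$$
In particular, $P$ changes by a factor of at most $e^2<8$ over distance $2r$.

The range of $P(x)$ and (3) ensure that one of the available values of $K$ satisfies $8P(x)/r^2\le K\le16P(x)/r^2$. The point $s^*=x-\nabla P(x)/(2K)$ is within $r/16$ of $x$. Choose $s\in S$ with $|s-s^*|\le\rho$, and let $w=(s,K)$. Then $|x-s|\le r$, so $\sigma_w(x,c)$ is finite.

Suppose $\sigma_w(x',c')\le\sigma_w(x,c)$, and put $v=x'-x$. Then $|v|\le2r$ and
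$$c'-c\le-2K\langle x-s,v\rangle-K|v|^2\le-\langle\nabla P(x),v\rangle+2K\rho|v|-K|v|^2 .$$
Taylor's formula gives
$$P(x')-P(x)\le\langle\nabla P(x),v\rangle+\tfrac K2|v|^2 .$$
The gradient terms cancel when the two inequalities are added:
$$c'+P(x')-c-P(x)\le2K\rho|v|-\tfrac K2|v|^2\le2K\rho^2\le256\,\frac{\rho^2}{r^2}P(x')=\frac{P(x')}{4N}. \qquad ∎$$

**Theorem 1.** Suppose Assumptions 1 and 2 hold, $c(\psi^*)\le\bar c$, and $X$ contains the $\delta$-neighborhood of the states of $\psi^*$. Let $M$ be the number of witnesses of HyPST, and let
$$p=\frac{q\big(r/(32N)\big)}{M+1}.$$
Then HyPST finds a plan of cost at most $c(\psi^*)+\eta$ almost surely, after at most $N/p$ iterations in expectation. The probability that it has not done so after $k\ge2N/p$ iterations is at most $e^{-kp/8}$.

*Proof.* Set $\omega=r/(32N)$ and
$$\Phi_i(x)=\cosh\frac{|x-y_i|}{\Lambda_ir},\qquad a_0=\eta,\qquad a_i=a_{i-1}-\gamma_i\Lambda_{i-1}r-\frac{3\eta}{8N}.$$
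By (3) and (5), $\Gamma r\le\eta/8$ and $r\le\eta$. Hence $\eta/2\le a_i\le\eta$. Call a vertex $(x,c)$ *$i$-good* if
$$c+a_i\Phi_i(x)\le c_i^*+\eta .$$
The root is $0$-good. Since $c\ge0$, an $i$-good vertex has $\Phi_i(x)\le2(1+\bar c/\eta)=e^\lambda/2$. Therefore
$$|x-y_i|\le\Lambda_ir\lambda=\Lambda_iR/8. \tag{6}$$
Thus an $N_*$-good vertex lies in $X_f$ and has cost at most $c(\psi^*)+\eta$.

Suppose an $(i-1)$-good vertex $(x,c)$ is active. It is selected with probability at least $1/(M+1)$. By (5) and (6), Lemma 1 applies to it. So with probability at least $p$, the iteration produces a candidate $(x^+,c+\ell)$ as in that lemma, and $x^+\in X$. The inequalities $\cosh(t+t')\le e^{t'}\cosh t$ and $\max\{1,t\}\le\cosh t$, valid for $t,t'\ge0$, give
$$\Phi_i(x^+)\le\Big(1+\frac1{16N}\Big)\Phi_{i-1}(x),\qquad \ell\le\ell_i+\Big(\gamma_i\Lambda_{i-1}r+\frac{\eta}{32N}\Big)\Phi_{i-1}(x).$$
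Let
$$a'=a_i+\frac{\eta}{4N}=a_{i-1}-\gamma_i\Lambda_{i-1}r-\frac{\eta}{8N}.$$
Then $\eta/2\le a'\le\eta$, and
$$c+\ell+a'\Phi_i(x^+)\le c+\ell_i+a_{i-1}\Phi_{i-1}(x)\le c_i^*+\eta .$$
Lemma 2 therefore applies to the candidate with $P=a'\Phi_i$ and provides a witness $w$. From this iteration on, $w$ has a representative whose score is at most that of the candidate, whether or not the candidate was inserted. Since $(1-\frac1{4N})a'\ge a_i$, every such representative is $i$-good.

Hence, once an $(i-1)$-good active vertex is guaranteed at all later times, each iteration establishes the same guarantee for $i$ with conditional probability at least $p$. The time to reach $i=N_*$ is dominated by a sum of $N$ independent geometric variables with parameter $p$. Its mean is $N/p$, and the Chernoff bound for the binomial distribution gives the tail estimate. ∎

A plan with measurable input can be reduced to one with finitely many edges by a standard use of Carathéodory's theorem.

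**Lemma 3.** Under Assumption 1, let $\psi$ be any plan with clearance $\delta$ and resolution $R$, and let $h=\min\{T_m,R/(4L)\}$. Then there is a plan with the same $(T,J)$, within $\delta/2$ of $\psi$ in state, that has clearance $\delta/2$, cost at most $c(\psi)+\eta/2$, and at most $(n+2)(T/h+J+1)+J$ edges.

*Proof.* Cut the flow intervals into at most $T/h+J+1$ blocks of length at most $h$. Consider a block of length $\tau$ on which $\psi$ starts at $y$. The mean of $(f,L_C)(y,u(t))\in\mathbb R^{n+1}$ over the block is a convex combination of $n+2$ of its values. Apply the corresponding inputs for the corresponding fractions of $\tau$. At jumps, keep the inputs of $\psi$.

Suppose the new trajectory enters the block at distance $d$ from $y$. While in $C$, it stays within $d+Lh$ of $y$, and hence within $d+2Lh$ of every state of $\psi$ in the block. Comparing both trajectories with the data frozen at $y$ shows that their increments in state, and in cost, differ by at most $L\tau(d+2Lh)$.

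Thus $d+2Lh$ grows by a factor of at most $e^{L\tau}$ over a block, and at most $K_g$ at a jump. It never exceeds $2Lh\Lambda\le\delta/2$, which proves that the new trajectory is a plan with clearance $\delta/2$. The costs differ by at most $2Lh\Gamma\le\eta/2$. ∎

**Corollary 1.** Fix $n$, $m$, $T_m$, a cube $X$, the constants of Assumption 1, and bounds on $T$, $J$, $\mu(U_C)$, $\mu(U_D)$ and the cost. Suppose a plan $\psi$ with measurable input obeys these bounds, has clearance $\delta\le1/2$, and has its $\delta$-neighborhood in $X$. Then HyPST with $O(\delta^{-3n/2}\ln^{n+1}(1/\delta))$ witnesses finds a plan of cost at most $c(\psi)+\delta$, in an expected number of iterations polynomial in $1/\delta$.

*Proof.* For $\eta=\delta$, a fixed multiple of $\delta$ is a resolution $R$. Lemma 3 gives a plan with $N=O(1/\delta)$ edges. Apply Theorem 1 and (4) to it with $\delta/2$, $\eta/2$ and $R/2$. ∎

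## VI. Limits of Pruning

### A. The Threshold of HySST

**Theorem 2.**

1. Under Assumptions 1 and 2, if $\delta_{BN}+\delta_s\le R/(4N)$, then HySST almost surely finds a plan of cost at most $c(\psi^*)+\eta$. In the setting of Corollary 1, it suffices that $\delta_{BN}+\delta_s$ be at most a small constant times $\delta^2$.
2. Suppose (2) holds and $8\delta/N\le\delta_s\le\delta$. There is a problem as in Example 1, with a plan of clearance $\delta$, on which HySST ever finds a plan with probability at most $e^{-N/8}$, for every $\delta_{BN}$.
3. Suppose $400\delta^2\le\delta_s\le1/64$. Example 2 with $\theta=\sqrt{\delta_s}/4$ has a plan of clearance $\delta$, but HySST ever finds a plan with probability at most $\delta_s/16$, for every $\delta_{BN}$.

*Proof of item 1.* Let $\omega=R/(4N)$ and $\nu=\omega+2\delta_{BN}+2\delta_s$, so that $N\nu<R$. We show by induction on $i$ that almost surely, from some iteration on, the representative $(x,c)$ of some witness always satisfies
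$$|x-y_i|\le i\nu\Lambda_i,\qquad c\le c_i^*+i\omega+R\sum_{j\le i}\gamma_j\Lambda_{j-1}. \tag{7}$$
The root does so for $i=0$.

Assume the claim for $i-1$. By clearance, the $\delta_{BN}$-ball around the current representative lies in $C'$ or $D'$, according to the regime of edge $i$. So $x_{rand}$ is drawn in that regime and falls in that ball with probability bounded away from zero. The selected vertex is then no more expensive than the representative and within $2\delta_{BN}$ of it. Lemma 1 applies to this vertex, so a candidate as in that lemma is eventually produced.

From then on, some witness within $\delta_s$ of the candidate always has a representative that is no more expensive than the candidate and within $2\delta_s$ of it. This gives (7) for $i$. For $i=N_*$, (5) and (7) give the first assertion. The second follows from Lemma 3.

*Proof of item 2.* Take $y_i=z_i$ and fix a unit vector $v$. Menu $i$ consists of two hops of cost $1$: the translations by $z_i-z_{i-1}$ and by $z_i-z_{i-1}+(8\delta/N)v$. We allow the root to be any point of stone $0$.

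Candidates of depth $i$ lie within $2\delta$ of $z_i$, so candidates of different depths are at least $4\delta>\delta_s$ apart. Two children of the same vertex have equal cost and are at most $8\delta/N\le\delta_s$ apart. By induction on the depth, the first candidate of each depth becomes a witness and all later ones are discarded.

The tree is therefore a single path, whose hops are chosen by independent fair coins. To end on stone $N$, it must use the second hop at most $N/4$ times. By Hoeffding's inequality, this has probability at most $e^{-N/8}$.

*Proof of item 3.* The plan in Example 2 has clearance $\theta/5=\sqrt{\delta_s}/20\ge\delta$. Along an edge, $dx_2/dx_1=b(u)\sin(x_1/\theta)$ and $dt/dx_1=1+10b(u)$. Hence an edge changes $x_2$ by at most $2\theta^2=\delta_s/8$, and every vertex satisfies
$$c\ge x_1+10|x_2|. \tag{8}$$
Call an input *pumping* if $b(u)>0$. Such an input is drawn with probability at most $\theta^6=\delta_s^3/4096$. Other inputs leave $x_2$ unchanged.

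Call a witness $s$ *settled* once, after its creation, a non-pumping edge from the root has ended at a point $(t,0)$ with $|t-s_1|\le\delta_s/4$. The witness at the root counts as settled from the start. Call an iteration *bad* if it draws a pumping input while some witness is unsettled.

We claim that before the first bad iteration, all vertices lie in the strip $|x_2|\le\delta_s/4$. Assume this holds so far. The point that settled a witness $s$ was at distance less than $\delta_s/2$ from $s$, so $s$ was its nearest witness. All later representatives of $s$ thus have $c\le s_1+\delta_s/4$ and $x_1\ge s_1-\delta_s$. By (8), they have $|x_2|\le\delta_s/8$. In an iteration that is not bad, a pumping edge starts at such a vertex or at the root, so it ends in the strip. This proves the claim. The strip misses $X_f$, because $\delta_s/4=4\theta^2<\theta/5$.

It remains to bound the probability of a bad iteration. Before one occurs, consider an active vertex $x$ other than the root. It is at least as close to its own witness as to the origin, so $|x|>\delta_s/2$. Since it lies in the strip, $x_1>|x_2|$. So whenever $x_{rand}$ lies in the quarter $\{z_1<-|z_2|\}$ of the square, the root is both the nearest and the cheapest active vertex, and it is selected.

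A given unsettled witness is therefore settled in each iteration with probability at least $\frac14\cdot\frac12\cdot\frac{\delta_s}{8}=\delta_s/64$. The probability that the first bad iteration occurs while this witness is unsettled is at most $64\theta^6/\delta_s$. The part of the strip with $0\le x_1\le2$ holds at most $4/\delta_s$ witnesses. A union bound gives $256\,\theta^6/\delta_s^2=\delta_s/16$. ∎

**Remark 2.** Item 2 contradicts the main theorem of [5]. Take stone $0$ as the initial set and sample one root from it. The system is a $\delta$-inflation with Lipschitz data, the cost is hybrid time, and the plan through $z_0,\dots,z_N$ is optimal and has clearance $\delta$. The choice $\delta_{BN}=\delta_s=8\delta/N$ satisfies (1) for $N>24$.

Condition (1) comes from an argument in which one edge leads from anywhere in a ball around the plan into a smaller ball further along it. Lipschitz continuity and inflation do not provide such an edge. The results of [4], [7] assume a property of this kind, so our examples do not contradict them.

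**Remark 3.** With $\delta_s$ of order $\delta/N$, HySST can keep on the order of $(N/\delta)^n$ active vertices in the unit cube. For example, if $g(x,u)=u$ on the cube, it creates witnesses until their $\delta_s$-balls cover almost all of it.

### B. A Lower Bound for Score Planners

Consider a score planner with $M$ witnesses on a problem from Example 1. A *word* is a sequence of hops from menus $1,2,\dots$, and it determines a sequence of state–cost pairs. Given a word of length $i-1$ and a hop $h$ in menu $i$, let $\operatorname{rank}_w(h)$ be the number of hops in that menu that extend the word with score $\sigma_w$ at most that of $h$. Define
$$\pi_i(h)=\sum_w\frac1{\operatorname{rank}_w(h)} .$$
For each witness, the $j$-th smallest rank is at least $j$. Hence
$$\sum_h\pi_i(h)\le M\big(1+\ln|\text{menu } i|\big). \tag{9}$$

**Lemma 4.** For any selection rule, the probability that the path of a word $(h_1,\dots,h_N)$ is ever inserted is at most $\prod_i\pi_i(h_i)$, where $\pi_i$ is computed for the prefix $(h_1,\dots,h_{i-1})$.

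*Proof.* A word is inserted at most once, since a repetition improves no score. An admissible edge drawn on a stone is a uniform hop from its menu. We may therefore give each word, in advance, its own independent sequence of uniform hops, and read the next entry whenever an admissible edge is drawn from its vertex.

For the extension by $h_i$ to be inserted, it must, for some witness $w$, have a strictly lower score than all earlier entries in the sequence of its prefix. So $h_i$ must be the first to appear among $\operatorname{rank}_w(h_i)$ specified hops. The probability that this happens for some $w$ is at most $\pi_i(h_i)$. These events concern different sequences for different $i$, so they are independent. ∎

**Theorem 3.** For each $n$ there is $\epsilon_n>0$ with the following property. Let $N$ and $\delta$ satisfy (2). Consider a score planner with $M$ witnesses, whose scores may depend on $n$, $N$ and $\delta$ but not otherwise on the problem.

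1. Suppose the scores are state–cost scores and
$$M\le\epsilon_n\,\frac{(\sqrt N/\delta)^n}{\ln(N/\delta)} .$$
Then some problem as in Example 1 has a plan $\psi^*$ of clearance $\delta$, while the probability of ever finding a plan of cost at most $c(\psi^*)+\delta$ is at most $e^{-N}$.
2. Suppose $n\ge2$, the scores are arbitrary, and
$$M\le\epsilon_n\,\frac{(\sqrt N/\delta)^n}{N^{3/2}\ln(N/\delta)} .$$
Then some problem as in Example 1 has a plan of clearance $\delta$, while the probability of ever finding any plan is at most $e^{-N}$.

On these problems, Theorem 1 applies with $R=\eta=\delta$ and $\bar c=4N$. By (4), HyPST then uses $O_n((\sqrt N/\delta)^n\ln^{n+1}(N/\delta))$ witnesses. Item 1 is therefore sharp up to logarithmic factors.

*Proof.* In both cases we draw the problem at random and bound the average probability of success. Hops are labeled by pairs $(z,\xi)\in Z\times\Xi$, where $\Xi\subset\mathbb B$ has pairwise distances at least $1/(2\sqrt{nN})$. Counting points in shells of width $N^{-1/2}$ gives
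$$\sum_{\xi'\in\Xi}e^{-N|\xi-\xi'|^2}=O_n(1)\quad\text{for every }\xi. \tag{10}$$
The right side of (9) is at most $MH$, where $H=1+\ln(|Z||\Xi|)=O_n(\ln(N/\delta))$. We begin with the simpler construction.

*Item 2.* Choose disjoint sets $Z_0,\dots,Z_N\subset Z$, each of size at least $|Z|/(4N)$. Let $\Xi$ be a maximal $N^{-1/2}$-separated subset of the unit sphere, so $|\Xi|$ is of order $N^{(n-1)/2}$. Draw $z_i\in Z_i$ and $p_i\in\Xi$ uniformly and independently, and set $y_i=z_i+2\delta p_i$. Menu $i$ is $Z_i\times\Xi$. The hop $(z,\xi)$ has cost $1$ and acts by
$$x\mapsto z+\langle x-z_{i-1},p_{i-1}\rangle\,\xi .$$
This is a problem as in Example 1, and the hops $(z_i,p_i)$ form a plan through $y_0,\dots,y_N$.

Any plan uses hops $(z_i,\xi_i)$. Its $i$-th state $x_i$ lies on stone $i$, so
$$\delta\le\langle x_i-z_i,p_i\rangle=2\delta\prod_{j\le i}\langle\xi_j,p_j\rangle\qquad\text{for all } i .$$
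All factors are thus positive. Since $\langle\xi,p\rangle\le e^{-|\xi-p|^2/2}$ for unit vectors, we get $\sum_i|\xi_i-p_i|^2\le2\ln2<3$. By Lemma 4, the probability of success is at most
$$e^{3N}\sum_{\xi_1,\dots,\xi_N}\ \prod_{i=1}^N\pi_i(z_i,\xi_i)\,e^{-N|\xi_i-p_i|^2}. \tag{11}$$

The function $\pi_i$ depends only on $\xi_j$, $z_j$ and $p_j$ for $j<i$. Sum the $i$-th factor over $\xi_i$ and average it over $(z_i,p_i)$. By (9) and (10), the result is $O_n(MH/(|Z_i||\Xi|))$, which is at most $e^{-4}$ if $\epsilon_n$ is small. Doing this for $i=N,\dots,1$ shows that the mean of (11) is at most $e^{-N}$. Some problem does no better than the mean.

*Item 1.* Let
$$\Xi=\frac{\{0,\dots,\lceil\sqrt N\rceil-1\}^n}{\sqrt n\,\lceil\sqrt N\rceil},$$
so that $|\Xi|\ge N^{n/2}$. Fix $y_0=z_0\in Z$. Split $Z\setminus\{z_0\}$ into a set $Q$ of size $\lfloor(|Z|-1)/2\rfloor$ and its complement $Q^c$, so that $|Q^c|\ge2N$. Fix also $\xi^*\in\Xi$. We choose $Q$ and $\xi^*$ in Step 4.

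*Step 1: the random problem.* Draw $z_1,\dots,z_N$ from $Q^c$ uniformly without replacement. Independently, draw each $\alpha_i$ uniformly from $\mathbb B$ and each $\beta_i$ uniformly from $[0,1]$, and put $\beta_0=0$. Set $y_i=z_i+\delta(\alpha_i+\xi^*)$. Menu $i$ is $(Q\cup\{z_i\})\times\Xi$, and the hop $(z,\xi)$ is
$$x\mapsto x-y_{i-1}+z+\delta(\alpha_i+\xi),\qquad\text{with cost}\quad 2+\beta_i-\beta_{i-1}+\delta\big(|\xi|^2-|\xi^*|^2\big).$$
This is a problem as in Example 1. The hops $(z_i,\xi^*)$ form a plan $\psi^*$ through $y_0,\dots,y_N$, of cost $2N+\beta_N$.

*Step 2: near-optimal words.* After the hops $(z_j,\xi_j)$, $j\le i$, the state is $y_i+\delta d_i$ and the cost is $2i+\beta_i+\delta\Delta_i$, where
$$d_i=\sum_{j\le i}(\xi_j-\xi^*),\qquad \Delta_i=\sum_{j\le i}|\xi_j-\xi^*|^2+2\langle\xi^*,d_i\rangle .$$
A plan of cost at most $c(\psi^*)+\delta$ has $|d_i|\le1$ for all $i$ and $\Delta_N\le1$. Call a sequence $(\xi_i)$ with these properties *successful*. This notion depends only on $\xi^*$, and it implies
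$$\sum_i|\xi_i-\xi^*|^2\le3,\qquad -2\le\Delta_i\le5. \tag{12}$$

*Step 3: averaging over the shifts.* For $Y\subset Z$, $\alpha\in\mathbb R^n$ and $t\in\mathbb R$, consider the family of state–cost pairs
$$\big(z+\delta(\alpha+\xi),\ t+\delta|\xi|^2\big),\qquad(z,\xi)\in Y\times\Xi .$$
Let $\pi(z,\xi;Y,\alpha,t)$ be the sum over the witnesses of the reciprocal rank of $(z,\xi)$ in this family. Let $\bar\pi_i(Q,\xi)$ be the average of $\pi(z,\xi;Q\cup\{z\},\alpha,t)$ over independent uniform
$$z\in Q^c,\qquad \alpha\in2\mathbb B,\qquad t\in[2i-\tfrac12,\,2i+\tfrac32].$$
The function $\bar\pi_i$ does not depend on $\xi^*$.

Fix a successful sequence. The children of its vertex at depth $i-1$ form the family above with
$$Y=Q\cup\{z_i\},\qquad\alpha=\alpha_i+d_{i-1},\qquad t=2i+\beta_i+\delta\big(\Delta_{i-1}-|\xi^*|^2\big).$$
These shifts are independent for different $i$. By (12) and $\delta<1/16$, the laws of $\alpha$ and $t$ are at most $2^n$ and $2$ times the uniform laws used in $\bar\pi_i$. The law of $(z_1,\dots,z_N)$ is at most $2^N$ times that of independent uniform draws from $Q^c$.

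By Lemma 4, the sequence is inserted with average probability at most $\prod_i2^{n+2}\bar\pi_i(Q,\xi_i)$. Summing over successful sequences and using (12), the average probability of success is at most
$$e^{3N}\prod_{i=1}^N2^{n+2}m_i,\qquad m_i=\sum_{\xi\in\Xi}\bar\pi_i(Q,\xi)\,e^{-N|\xi-\xi^*|^2}. \tag{13}$$

*Step 4: choosing $Q$ and $\xi^*$.* Let $Q$ be a uniformly random subset of the prescribed size, and let $z$ be uniform in $Q^c$. Conditionally on $Y=Q\cup\{z\}$, the point $z$ is uniform in $Y$. So (9) gives
$$\mathbb E_Q\sum_\xi\bar\pi_i(Q,\xi)\le\frac{MH}{|Q|+1}.$$
Let $\xi^*$ be uniform in $\Xi$ and independent of $Q$. By (10), the mean of each $m_i$ is $O_n(MH/(|Z||\Xi|))$. This is at most $2^{-n-2}e^{-4}$ if $\epsilon_n$ is small.

Fix $Q$ and $\xi^*$ such that $N^{-1}\sum_im_i\le2^{-n-2}e^{-4}$. By the inequality of arithmetic and geometric means, (13) is at most $e^{-N}$. Some problem from Step 1 does no better than this average. ∎

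## VII. Conclusion

When the system cannot correct them, pruning errors accumulate. For a plan with $N$ edges and bounded sensitivity, HySST must in the worst case resolve the state space $N$ times more finely than the clearance. Adding a quadratic term to the comparison between vertices reduces this factor to $\sqrt N$, up to logarithms. In the range (2), with uniformly sampled inputs, no fixed family of state–cost scores improves on the resulting witness count by more than logarithmic factors.

The lower bound uses systems with $N$ jumps and scores fixed in advance. We have not determined whether $\delta^{-3n/2}$ is optimal for purely continuous systems, or what can be gained by adapting the scores to the problem.
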